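\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Controllability of Heterogeneous Multi-Agent Networks\\ with Topology-Independent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback gains that make a heterogeneous multi-agent network controllable are usually selected after the topology is given. This paper determines when they can be selected before it. The agents are single-input linear systems with static local state feedback and scalar diffusive coupling. The weights are nonnegative, with a known bound on the weighted in-degrees. We prove that one choice of gains works for all leader sets, all leader-follower connected graphs and all such weights if and only if every agent is controllable and at most two agents are of first order. The gains are explicit, and they also cover directed topologies that vary measurably in time. With these gains, the network is uniformly controllable if and only if the topology is uniformly leader-follower connected, in the integral sense used for consensus. Only the external input depends on the topology. For directed topologies on seven or more agents, the degree bound cannot be dropped. Finally, for controllable agents of order at least three and undirected topologies with known connectivity constants, we construct gains that give uniform controllability and preserve consensus.

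\textbf{Keywords:} Heterogeneous multi-agent networks; Uniform controllability; Time-varying topology; Leader-follower connected.
\end{abstract}

\section{Introduction}

The links of a multi-agent network (MAN) are seldom chosen by its designer. They drift, fail and reappear. Consensus protocols tolerate this: a single protocol works for every bounded time-varying topology that is connected on average \cite{Moreau}. Since Tanner \cite{Tanner} introduced the controllability problem for MANs, a comparable statement has been sought for controllability. Leader-follower connectivity is necessary \cite{Ji}, but for identical agents it is far from sufficient.

Zhao, Chen, Guan and Wang \cite{Zhao} showed that heterogeneity closes the gap for each fixed undirected topology. If the agents are controllable and the topology is leader-follower connected, then suitable feedback gains make the network controllable. Related results hold for generic node dynamics, weights or potentials \cite{Cowan,Zhang,Jaming}. A genericity argument can serve countably many topologies at once. It does not control a continuum of weights, and it says nothing about weights that move.

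Controllability for all weights is the subject of strong structural controllability \cite{Mayeda}, where the conditions are much stronger than connectivity. For example, the leaders must form a zero forcing set \cite{Monshizadeh}, which for one leader and an undirected graph leaves only the path. Refinements treat positive weights \cite{Yazicioglu}, sign patterns \cite{Mousavi}, structured node systems \cite{Jia} and time-varying coefficients \cite{Reissig}. For switching topologies, connectivity of the union graph characterizes structural controllability \cite{Liu}, but there the weights and the switching sequence may be chosen favourably. Joint connectivity has also been related to uniform observability when signals from all edges are measured \cite{Anderson}. We know of no result that gives controllability from one leader under every jointly connected topology.

This paper obtains such a result by reversing the quantifiers in \cite{Zhao}: the gains are fixed first, and the topology is arbitrary. Weights are nonnegative, and a bound on the weighted in-degrees is known. The contributions are as follows.
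\begin{enumerate}
\item For controllable agents, at most two of which are of first order, we give explicit gains under which uniform controllability is equivalent to uniform leader-follower connectivity (Theorem \ref{main}). The topology may be directed, no dwell time is needed, and the control horizon is polynomial in the state dimension. A global controllability result for state-dependent weights follows (Corollary \ref{nonlinear}).
\item The condition on the agents is necessary, even if only fixed undirected topologies are considered (Theorem \ref{class}). For directed topologies on at least seven agents, the degree bound is necessary too (Proposition \ref{limits}).
\item For controllable agents of order at least three and undirected topologies with known connectivity constants, one protocol achieves both consensus and uniform controllability from any single agent (Theorem \ref{consensus}).
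\end{enumerate}

Separating the agents' poles, so that each mode belongs to one agent, is a standard device; see, e.g., \cite{Jaming}. It is not enough here, because signals that travel along different paths can still cancel. The new ingredient is a design in which every agent acts as a positive operator at the modes of all the others.

Section 2 describes the model. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes the paper.

\textbf{Notations:} There are $n\ge2$ agents, of orders $m_1,\dots,m_n$, and $N=m_1+\dots+m_n$. The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Inequalities between vectors are entrywise, and $\succeq$ is the semidefinite order.

\section{Preliminaries}

\subsection{Graph theory}

A \emph{topology} is a family of measurable weights $a_{ij}:\mathbb R\to[0,\infty)$ with $a_{ii}=0$, where $a_{ij}$ is the weight of the edge $j\to i$. It is \emph{fixed} if the weights are constant, and \emph{undirected} if $a_{ij}=a_{ji}$. It is \emph{admissible} if
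\[
\sum_j a_{ij}(t)\le1\qquad\text{for all }i\text{ and }t.
\]
Any other known bound $D$ reduces to this one by dividing the gains $\beta_i$ below by $D$. Let $L(t)$ be the Laplacian matrix and put $W(t)=I-L(t)$. For an admissible topology, $W(t)$ is nonnegative and its rows sum to $1$.

A nonempty set $\mathcal R$ of agents are the leaders, and the rest are followers. A graph is \emph{leader-follower connected} if every follower can be reached from a leader by a directed path. The time-varying version is modelled on \cite{Moreau}.

\begin{definition}
An edge $j\to i$ is a \emph{$\delta$-edge} of a time interval $J$ if $\int_Ja_{ij}\ge\delta$. A topology is \emph{$(\tau,\delta)$-connected} if the $\delta$-edges of every interval of length $\tau$ form a leader-follower connected graph. It is \emph{uniformly leader-follower connected} if this holds for some $\tau,\delta>0$.
\end{definition}

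The property is preserved when $\tau$ increases or $\delta$ decreases, so we always take $\tau\ge1\ge\delta$. It is also preserved by shifts and reversal of time.

\subsection{Model formulation}

Agent $i$ has state $x_i\in\mathbb R^{m_i}$ and sends a scalar $y_i$ to its neighbours:
\begin{equation}\label{net}
\begin{aligned}
\dot x_i&=A_ix_i+b_iu_i,\qquad y_i=\beta_i^Tx_i,\\
u_i&=-\alpha_i^Tx_i+\sum_ja_{ij}(t)(y_j-y_i)+u_{oi}.
\end{aligned}
\end{equation}
Here $u_{oi}$ is a scalar external input, which is zero for followers. The constant vectors $\alpha_i,\beta_i\in\mathbb R^{m_i}$ are the \emph{gains}. This is the protocol of \cite{Zhao}, except that there $\alpha_i$ is prescribed so as to turn the agent into a chain of integrators. Proposition \ref{limits} will show why we leave $\alpha_i$ free.

Write Network (\ref{net}) as $\dot x=F(t)x+B_ou_o$, with transition matrix $\Phi$, and let
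\[
\Gamma(t_0,t_1)=\int_{t_0}^{t_1}\Phi(t_1,s)B_oB_o^T\Phi(t_1,s)^T\,ds.
\]

\begin{definition}
Network (\ref{net}) is \emph{uniformly controllable} if there are $T,g>0$ such that $\Gamma(t,t+T)\succeq gI$ for all $t$.
\end{definition}

For an admissible topology $F$ is bounded, so this is Kalman's uniform complete controllability. For a fixed topology it is ordinary controllability. As always for time-varying systems, the steering input depends on the topology over $[t,t+T]$.

\begin{proposition}\label{necessary}
For any gains and any admissible topology, uniform controllability implies uniform leader-follower connectivity.
\end{proposition}

\begin{proof}
Suppose that the $\delta$-edges of $[t,t+T]$ leave a nonempty set $S$ of followers unreachable. Then $\int_t^{t+T}a_{ij}<\delta$ for $i\in S$ and $j\notin S$. Start from $x(t)=0$ with an input of $L^2$ norm at most $1$. The state is bounded on $[t,t+T]$ by a constant independent of $t$. Gronwall's inequality for the agents in $S$ therefore gives $\|x_S(t+T)\|\le C\delta$, with $C$ independent of $t$, $S$ and $\delta$. But such inputs reach every state of norm $\sqrt g$. Hence no such $S$ exists when $\delta<\sqrt g/C$.
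\end{proof}

\section{Main results}

\subsection{Controllability of MANs with Time-Varying Topologies}\label{design}

Throughout this subsection all pairs $(A_i,b_i)$ are controllable, at most two of the $m_i$ equal $1$, and the topology is admissible.

Partition $\{1,\dots,N\}$ into blocks $I_i$ of $m_i$ consecutive integers. If there is a first-order agent, it receives the block $\{N\}$. If there is a second one, it receives $\{1\}$. Let $k_i=\min I_i$, and let $\iota(k)$ be the agent whose block contains $k$. Put $\gamma=1/20$. For $m_i\ge2$ define
\[
c_{k_i}=\gamma,\qquad c_k=-\frac{\gamma}{m_i-1}\quad(k\in I_i,\ k\ne k_i).
\]
For the singleton blocks, if present, define $c_N=\gamma$ and $c_1=-\gamma$. In every case $\sum_{k\in I_i}|c_k|\le1/10$.

By pole placement, choose $\hat\alpha_i$ so that $A_i-b_i\hat\alpha_i^T$ has the eigenvalues $-k$, $k\in I_i$. By controllability, there is a basis in which this matrix is diagonal and all entries of $b_i$ equal $1$. In that basis set
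\begin{equation}\label{gains}
\beta_i=(c_k)_{k\in I_i},\qquad \alpha_i=\hat\alpha_i-\beta_i.
\end{equation}
Each agent needs only its own model and its own block. In the new coordinates $\tilde x\in\mathbb R^N$, Network (\ref{net}) becomes
\begin{equation}\label{modal}
\dot{\tilde x}_k=-k\tilde x_k+(W(t)y)_{\iota(k)}+u_{o\iota(k)},\qquad y_i=\sum_{k\in I_i}c_k\tilde x_k.
\end{equation}

The impulse response of agent $j$ in (\ref{modal}) is $\varphi_j(t)=\sum_{k\in I_j}c_ke^{-kt}$. We use this function for both signs of $t$. For $m_j\ge2$,
\[
\varphi_j(t)=\gamma e^{-k_jt}\Big(1-\frac1{m_j-1}\sum_{l=1}^{m_j-1}e^{-lt}\Big),
\]
and therefore
\begin{equation}\label{sign}
\sgn(t)\,\varphi_j(t)\ge\gamma\,(1-e^{-|t|})\,e^{-k_jt}\qquad(t\ne0).
\end{equation}
For the block $\{N\}$, (\ref{sign}) holds when $t>0$. For the block $\{1\}$, it holds when $t<0$. These are the only cases that will be needed for first-order agents.

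Fix an interval $[t_0,t_1]$ of length $T$. The function $z(t)=\Phi(t_1,t_1-t)^Tz(0)$ solves the adjoint equation
\begin{equation}\label{adj}
\dot z_k=-kz_k+c_kf_{\iota(k)},\qquad \omega_i=\sum_{k\in I_i}z_k,\qquad f=W(t)^T\omega,
\end{equation}
where $W$ and $a_{ij}$ now refer to the time-reversed topology. Moreover,
\begin{equation}\label{gram}
z(0)^T\Gamma(t_0,t_1)z(0)=\int_0^T\sum_{r\in\mathcal R}\omega_r(t)^2\,dt.
\end{equation}

Given $\kappa\in\{1,\dots,N\}$, call an agent $j\ne\iota(\kappa)$ \emph{fast} if $I_j$ lies above $\kappa$, and \emph{slow} if it lies below. The first lemma provides a basis of solutions of (\ref{adj}), every member of which has $\omega\ge0$. It combines the Lyapunov--Perron construction (see \cite{Coppel}) with (\ref{sign}).

\begin{lemma}\label{basis}
Let $\kappa\in\{1,\dots,N\}$ and $v=\iota(\kappa)$. Equation (\ref{adj}) has a solution $\rho_\kappa(t)\xi^\kappa(t)$ on $[0,T]$ with the following properties, where $\omega^\kappa_i=\sum_{k\in I_i}\xi^\kappa_k$ and $f^\kappa=W^T\omega^\kappa$.
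\begin{enumerate}
\item[i)] $\rho_\kappa(t)=\exp(-\kappa t+\int_0^t\mu)$ for a function $\mu$ with $|\mu|\le1/10$.
\item[ii)] $\xi^\kappa_\kappa=1$, $\sum_{k\ne\kappa}|\xi^\kappa_k|\le1/2$, $\omega^\kappa\ge0$ and $\omega^\kappa_v\ge1/2$.
\item[iii)] For $j\ne v$, $\omega^\kappa_j(t)=\int\psi_j(t,s)f_j^\kappa(s)\,ds$. The integral is over $[0,t]$ if $j$ is fast and over $[t,T]$ if $j$ is slow. On this range $\psi_j\ge0$, and $\psi_j(t,s)\ge e^{-N|t-s|}/40$ when $|t-s|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of continuous $\xi:[0,T]\to\mathbb R^N$ such that, at all times, $\xi_\kappa=1$, $\sum_{k\ne\kappa}|\xi_k|\le1/2$, and the block sums $\omega_i$ are nonnegative. This set is nonempty, closed and convex. For $\xi\in\mathcal K$ put $f=W^T\omega$ and $\mu=c_\kappa f_v$. Then $f\ge0$, $\|f\|_1=\|\omega\|_1\le3/2$ and $|\mu|\le1/10$. Let
\[
E_k(t,s)=\exp\Big((\kappa-k)(t-s)-\int_s^t\mu\Big).
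\]
Define $\hat\xi$ by $\hat\xi_\kappa=1$ and
\[
\hat\xi_k(t)=
\begin{cases}
\displaystyle\int_0^tE_k(t,s)\,c_kf_{\iota(k)}(s)\,ds,&k>\kappa,\\[3mm]
\displaystyle-\int_t^TE_k(t,s)\,c_kf_{\iota(k)}(s)\,ds,&k<\kappa.
\end{cases}
\]
On both ranges of integration $E_k(t,s)\le e^{-0.9|t-s|}$. Also $\sum_k|c_k|f_{\iota(k)}\le0.15$. Thus
\[
\sum_{k\ne\kappa}|\hat\xi_k(t)|\le\frac{2\cdot0.15}{0.9}=\frac13,
\]
and in particular $\hat\omega_v\ge1/2$.

For $j\ne v$, all $k\in I_j$ have the same range of integration. Summing over them gives $\hat\omega_j(t)=\int\psi_j(t,s)f_j(s)\,ds$, where
\[
\psi_j(t,s)=\sgn(t-s)\,\varphi_j(t-s)\exp\Big(\kappa(t-s)-\int_s^t\mu\Big).
\]
The block $\{N\}$ is never slow and the block $\{1\}$ is never fast, so (\ref{sign}) applies. Since $|k_j-\kappa|\le N-1$, it gives
\[
\psi_j(t,s)\ge\gamma(1-e^{-|t-s|})e^{-N|t-s|}.
\]
This implies the bounds in iii), and also $\hat\omega_j\ge0$. Hence $\hat\xi\in\mathcal K$.

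The map $\xi\mapsto\hat\xi$ is continuous, and its values are uniformly Lipschitz. By Schauder's theorem it has a fixed point $\xi^\kappa$. This satisfies $\dot\xi_k=(\kappa-k-\mu)\xi_k+c_kf_{\iota(k)}$ for every $k$, including $k=\kappa$ by the choice of $\mu$. Therefore $\rho_\kappa\xi^\kappa$ solves (\ref{adj}).
\end{proof}

Next we show that each of these solutions is seen at a leader. Fast agents carry positivity forward in time and slow agents carry it backward, so it is not enough to follow a time-respecting path. Put
\[
\ell=4n^2\tau,\qquad \Lambda=n\big(N\ell+\ln(40/\delta)\big),\qquad\theta=e^{-\Lambda}.
\]

\begin{lemma}\label{spread}
If the topology is $(\tau,\delta)$-connected, then for each $\kappa$, every interval $J\subset[0,T]$ of length $\ell$ contains an interval of length $\tau$ on which $\omega_r^\kappa\ge\theta$ for some leader $r$.
\end{lemma}

\begin{proof}
Choose intervals $J_1,\dots,J_H\subset J$ in increasing order, with $H=2n^2$, each of length $\tau$ and separated by gaps of length $\tau$. Let $S_h^0=\{v\}$ for all $h$. Given the sets $S^d_1,\dots,S^d_H$, let $S_h^{d+1}$ consist of
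\begin{itemize}
\item the agent $v$;
\item every fast $j$ for which, for some $h'<h$, the interval $J_{h'}$ has a $\delta$-edge from $j$ into $S^d_{h'}$;
\item every slow $j$ for which the same holds for some $h'>h$.
\end{itemize}
Induction on $d$ gives $S_h^d\subset S_h^{d+1}$.

Let $q=\delta e^{-N\ell}/40$, so that $\theta=q^n$. Points of different intervals $J_h$ are at a distance between $1$ and $\ell$, and $f^\kappa_j\ge a_{ij}\omega^\kappa_i$ for all $i$. Hence Lemma \ref{basis} and induction on $d$ give
\begin{equation}\label{level}
\omega^\kappa_j\ge q^d/2\quad\text{on }J_h\quad\text{for all }j\in S_h^d.
\end{equation}

For fixed $d\ge1$ and $j\ne v$, the truth of $j\in S_h^d$ is monotone in $h$, so it changes at most once. Over $1\le d\le n-1$ there are at most $(n-1)^2$ changes in total. Since $H-2>2(n-1)^2$, some $h$ with $1<h<H$ satisfies
\[
S^d_{h-1}=S^d_h=S^d_{h+1}\qquad(0\le d\le n-1).
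\]

Suppose that $d\le n-2$ and $S_h^d$ contains no leader. Then $J_h$ has a $\delta$-edge from some $j\notin S_h^d$ into $S_h^d$. If $j$ is fast then $j\in S^{d+1}_{h+1}$, and if $j$ is slow then $j\in S^{d+1}_{h-1}$. In both cases $j\in S_h^{d+1}$. So the sets $S_h^d$ grow strictly until they contain a leader, and $S_h^{n-1}$ contains one. Now apply (\ref{level}), noting that $q^{n-1}/2\ge\theta$.
\end{proof}

\begin{theorem}\label{main}
Suppose that all agents are controllable and at most two are of first order, and use the gains (\ref{gains}). For every admissible topology and every leader set, the unforced network is exponentially stable, and Network (\ref{net}) is uniformly controllable if and only if the topology is uniformly leader-follower connected. If the topology is $(\tau,\delta)$-connected, then in the coordinates (\ref{modal}), for all $t$,
\begin{equation}\label{bound}
\Gamma(t,t+T)\succeq e^{-4NT}I,\qquad T=9nN\big(4n^2N\tau+\ln(40/\delta)\big).
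\end{equation}
\end{theorem}

\begin{proof}
In (\ref{modal}) we have $\|Wy\|_\infty\le\|\tilde x\|_\infty/10$. So without input, $\|\tilde x\|_\infty$ decays at rate at least $0.9$. Necessity of the connectivity condition is Proposition \ref{necessary}. It remains to prove (\ref{bound}), in which $T=9N\Lambda$.

By Lemma \ref{basis} ii), the vectors $\xi^\kappa(0)$ are the columns of a strictly diagonally dominant matrix. Thus any nonzero solution of (\ref{adj}) can be written as
\[
z(t)=\sum_\kappa\zeta_\kappa(t)\xi^\kappa(t),\qquad\zeta_\kappa(t)=\zeta_\kappa(0)\rho_\kappa(t).
\]
If $\kappa<\kappa'$ and both coefficients are nonzero, then $\ln|\zeta_\kappa/\zeta_{\kappa'}|$ increases at rate at least $1/2$. Consequently the least index that maximizes $|\zeta_\kappa(t)|$ is nonincreasing in $t$. One index $\kappa$ is therefore maximal throughout an interval of length $T/N=9\Lambda$.

Remove a piece of length $4\Lambda$ from each end of this interval. What remains has length $\Lambda\ge\ell$, and on it
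\[
|\zeta_{\kappa'}|\le\theta^2|\zeta_\kappa|\qquad(\kappa'\ne\kappa).
\]
This follows by comparing with the left endpoint when $\kappa'>\kappa$, and with the right endpoint when $\kappa'<\kappa$. Lemma \ref{spread} now gives a leader $r$ and an interval of length $\tau\ge1$ on which
\[
|\omega_r|\ge\big(\theta-\tfrac32N\theta^2\big)|\zeta_\kappa|\ge\tfrac12\theta|\zeta_\kappa|,
\]
because $3N\theta\le1$. On the same interval,
\[
|\zeta_\kappa(t)|=\max_k|\zeta_k(t)|\ge e^{-(N+1)T}\max_k|\zeta_k(0)|\ge\frac{2}{3N}e^{-(N+1)T}\|z(0)\|.
\]
Since $\theta/(3N)\ge\theta^2\ge e^{-T}$ and $N\ge2$, we obtain $|\omega_r|\ge e^{-2NT}\|z(0)\|$ there. By (\ref{gram}), this proves (\ref{bound}).
\end{proof}

\begin{corollary}\label{fixed}
With the gains (\ref{gains}), a network with a fixed admissible topology is controllable if and only if its graph is leader-follower connected.
\end{corollary}

\begin{proof}
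A fixed topology is uniformly leader-follower connected exactly when its graph is leader-follower connected.
\end{proof}

\begin{remark}
No retuning is needed after failures, as long as the connectivity condition survives. Loss of links only changes the weights. A lost agent can be treated as one that listens to a leader and sends to nobody. For an undirected topology, $z_k=c_k\tilde x_k$ turns the unforced equation (\ref{modal}) into (\ref{adj}) with $\omega=y$. In that case the proof also shows that the leaders' outputs and the past topology determine the whole state.
\end{remark}

Because (\ref{bound}) is uniform over topologies, the fixed-point method of Davison and Kunze \cite{Davison} extends it to nonlinear couplings.

\begin{corollary}\label{nonlinear}
Use the gains (\ref{gains}), and let the weights $a_{ij}(t,x)$ be measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. Suppose that $\sum_ja_{ij}(t,x)\le1$ and $a_{ij}(t,x)\ge\underline a_{ij}(t)$, where $\underline a$ is a $(\tau,\delta)$-connected topology. Then any state can be steered to any other state in the time $T$ of (\ref{bound}).
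\end{corollary}

\begin{proof}
Fix the two states and the time interval. For a continuous curve $\bar x$, consider the linear network with weights $a_{ij}(t,\bar x(t))$. Let $\Psi(\bar x)$ be its trajectory under the minimum-energy input that joins the two states. By (\ref{bound}), the inverse Gramians are bounded independently of $\bar x$. Hence $\Psi$ is continuous in the uniform norm, and its values are uniformly bounded and uniformly Lipschitz. Schauder's theorem gives a fixed point, which is the required trajectory of the nonlinear network.
\end{proof}

\subsection{Existence of Topology-Independent Gains}

The restriction to two first-order agents is not an artefact of the construction.

\begin{theorem}\label{class}
For given agents $(A_i,b_i)$, the following statements are equivalent.
\begin{enumerate}
\item[i)] Some gains make Network (\ref{net}) controllable for every fixed, undirected, connected, admissible topology and every choice of a single leader.
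\item[ii)] Some gains make Network (\ref{net}) uniformly controllable for every leader set and every admissible, uniformly leader-follower connected topology.
\item[iii)] Every agent is controllable, and at most two agents are of first order.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that iii) implies ii), and ii) clearly implies i). Assume i). Every agent must be controllable, since it is influenced only through $u_i$.

Suppose that agents $1,2,3$ are of first order. Rescale their states so that $b_i=1$, and write $p_i=A_i-\alpha_i$. If $\beta_i=0$ for one of them, take a star centred at that agent, with a leaf as the leader. The other leaves are then autonomous, which contradicts i). So we may assume that $\beta_1$ and $\beta_2$ are nonzero and have the same sign.

The half-lines $\{p_i-\beta_iX:X>0\}$, $i=1,2$, then point in the same direction, and one contains the other. Thus there are $X_1,X_2>0$, with $\min(X_1,X_2)$ as small as we wish, such that
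\[
p_1-\beta_1X_1=p_2-\beta_2X_2=:\lambda.
\]
Let agent $3$ be the leader. For $0<\eta<1$, use the undirected weights
\[
a_{13}=\eta X_1,\quad a_{23}=\eta X_2,\quad a_{12}=(1-\eta)\frac{X_1X_2}{X_1+X_2},\quad a_{j3}=\eta\ \ (j>3).
\]
The topology is connected. It is admissible once $\min(X_1,X_2)$ and then $\eta$ are chosen small enough. Using $a_{12}(X_1+X_2)+\eta X_1X_2=X_1X_2$, we compute
\[
\frac d{dt}(X_2x_1-X_1x_2)=X_2(p_1-\beta_1X_1)x_1-X_1(p_2-\beta_2X_2)x_2=\lambda(X_2x_1-X_1x_2).
\]
The input does not enter this equation, which contradicts i).
\end{proof}

A controllable first-order agent can be raised to second order by adding an integrator at its input. So if that one controller state is allowed, ii) holds for all controllable agents.

We next examine the degree bound and the freedom in $\alpha_i$. Let
\[
g_i(s)=\beta_i^T(sI-A_i+b_i\alpha_i^T)^{-1}b_i.
\]

\begin{proposition}\label{limits}
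Let $n\ge7$, and fix any gains and any single leader.
\begin{enumerate}
\item[a)] Some fixed, directed, leader-follower connected topology, not necessarily admissible, makes Network (\ref{net}) uncontrollable.
\item[b)] If every nonzero $g_i$ has a pole at $0$, as for the integrator chains of \cite{Zhao}, then this topology can be taken admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
Select six followers. In the topologies below, the leader has no incoming edge, and every unused follower receives one edge of weight $1$ from the leader. If $g_j=0$ for a follower $j$, then an agent that listens only to $j$ cannot be controlled. So assume that $h_j=1/g_j$ is defined for all six.

We let $s\to\infty$ and $a\to\infty$ in case a), and $s\to0$ and $a\to0^+$ in case b). In both cases $h_j(s)\sim\eta_js^{d_j}$, with $d_j\ge1$ and $\eta_j$ real and nonzero. Let $d=\max d_j$ be attained by $e$ of the six agents. Among these, choose $v$ so that the sign of $\eta_v$ occurs at least $\lceil e/2\rceil$ times.

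The equation $h_v(s)=-a$ has $d$ roots that approach the limit along the $d$ equally spaced directions on which $\eta_vs^d<0$. Let $\vartheta_j\in[0,\pi]$ be the limit of $|\arg h_j(s)|$ along one such direction. If $d_j<d$, then $\cos\vartheta_j$ has mean $0$ over the directions, so $\vartheta_j\ge1-\cos\vartheta_j$ has mean at least $1$. If $d_j=d$ and $\eta_j\eta_v>0$, then $\vartheta_j=\pi$. The mean of $\sum_{j\ne v}\vartheta_j$ is therefore at least
\[
6-e+\pi(\lceil e/2\rceil-1)>\pi\qquad(1\le e\le6).
\]
Hence we can fix $a$ and $s$, close to their limits, such that
\[
h_v(s)=-a,\qquad\sum_{j\ne v}|\arg h_j(s)|>\pi,
\]
and $s$ is not an eigenvalue of any $A_j-b_j\alpha_j^T$.

An agent $j$ with a single incoming edge of weight $w$ relays its neighbour's output with transfer function $w/(w+h_j)$. We form two disjoint chains of such relays, starting at the leader, whose transfer functions satisfy $H_1(s)/H_2(s)<0$. An empty chain has transfer function $1$.

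If some $h_j(s)$ with $j\ne v$ is negative, take the empty chain and the chain $\{j\}$ with small $w$. Otherwise, put the agents with $\operatorname{Im}h_j(s)>0$ in one chain and those with $\operatorname{Im}h_j(s)<0$ in the other, all with the same weight $w$. The phase difference of the chains is then $\sum_{j\ne v}|\arg(w+h_j(s))|$, which exceeds $\pi$ for small $w$. It is less than $\pi$ for large $w$, and in case b) already for $w=1$, since the $h_j(s)$ are small. So it equals $\pi$ for some $w$, with $w\le1$ in case b).

Join the ends of the chains to $v$ with weights $a_1,a_2>0$ such that $a_1+a_2=a$ and $a_1H_1(s)+a_2H_2(s)=0$. Then $s$ is an eigenvalue of the closed-loop matrix of agent $v$. It is not an eigenvalue of the upstream system, whose transfer function into $v$ vanishes at $s$. By the PBH test, the cascade is uncontrollable.
\end{proof}

\subsection{Controllability of Consensus MANs}

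Under the gains (\ref{gains}) the unforced network tends to zero. Agreement on a nonzero constant requires each $g_i$ to have a pole at $0$, and Proposition \ref{limits} b) shows that Theorem \ref{main} cannot then hold in full generality. We now show that consensus and controllability are compatible for undirected topologies when $\tau$ and $\delta$ are known.

Let $\mathcal A$ be the set of undirected admissible topologies whose $\delta$-edges form a connected graph on every interval of length $\tau$. This set is invariant under shifts and reversal of time. It is sequentially weak-$*$ compact in $L^\infty$, because integrals over intervals pass to the limit and there are only finitely many graphs. If the topologies converge weak-$*$, and the initial states and the other coefficients converge, then the solutions converge locally uniformly. This follows from the Arzel\`a--Ascoli theorem and the integral form of the equation. We pass to such subsequences without further comment.

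Suppose that all agents are controllable and $m_i\ge3$. Construct $I_i$, $c_k$ and $\varphi_i$ as in Section \ref{design} for the orders $m_i-1$. For $0<\varepsilon<1$, put
\[
e_i=\int_0^\infty\varphi_i=\sum_{k\in I_i}\frac{c_k}k\in(0,1),\qquad\varepsilon_i=\varepsilon^{2i}.
\]
Choose the gains as in (\ref{gains}), giving agent $i$ the additional pole $-\varepsilon_i$ with output coefficient $(1-e_i)\varepsilon_i$. Since $W$ is symmetric, the adjoint equation for $Z=(z,\nu)$ is
\begin{equation}\label{adj2}
\begin{aligned}
\dot z_k&=-kz_k+c_kf_{\iota(k)},&\qquad\dot\nu_i&=-\varepsilon_i\nu_i+(1-e_i)\varepsilon_if_i,\\
\omega_i&=\nu_i+\sum_{k\in I_i}z_k,&f&=W(t)\omega.
\end{aligned}
\end{equation}
After each state is multiplied by its output coefficient, the unforced network also takes this form, with $y=\omega$.

The next lemma is a time-varying form of the PBH test, in the spirit of the spectral theory of Sacker and Sell \cite{Sacker}.

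\begin{lemma}\label{hidden}
Fix $\varepsilon$ and a single leader $r$. Suppose that no $T,g>0$ give $\Gamma(0,T)\succeq gI$ for all topologies in $\mathcal A$. Then, for some topology in $\mathcal A$ and some real $\sigma$, (\ref{adj2}) has a solution on $\mathbb R$ with
\[
\omega_r\equiv0,\qquad\|Z(0)\|=1,\qquad\|Z(t)\|\le e^{-\sigma t}\quad(t\in\mathbb R).
\]
The number $\sigma$ is bounded independently of $\varepsilon$.
\end{lemma}

\begin{proof}
By (\ref{gram}) and the boundedness of the coefficients, for each integer $p\ge1$ there are a topology and a solution with $\|Z(0)\|=1$ and $\int_{-p}^p\omega_r^2\le1/p$. In the limit we obtain a nonzero solution with $\omega_r\equiv0$.

For this solution, $h(t)=\ln\|Z(t)\|$ has a Lipschitz constant $C$ independent of $\varepsilon$. Let $t_p$ maximize $h(t)-t^2/p$. Then $|t_p|\le Cp$ and
\[
h(t_p+t)-h(t_p)\le\frac{2t_p}{p}\,t+\frac{t^2}p.
\]
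Shift time by $t_p$, normalize the solution, and pass to the limit with $2t_p/p\to-\sigma$.
\end{proof}

\begin{lemma}\label{maximum}
Take a topology in $\mathcal A$, positive integrable functions $K_j$ on $(0,\infty)$, and constants $\eta_j\ge0$. Let $\chi:\mathbb R\to[0,\infty)^n$ be bounded and continuous, with
\[
\chi_j(t)=\eta_j+\int_{-\infty}^tK_j(t-s)(W\chi)_j(s)\,ds.
\]
If some $\chi_i$ has a zero, then all $\eta_j$ vanish and $\chi=0$ on some half-line $(-\infty,t_1]$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $i$ for which $\chi_i$ has a zero. For $i\in S$ we have $\eta_i=0$, and $(W\chi)_i=0$ almost everywhere before that zero. Hence $\chi_i=0$ there too. Suppose that $S$ is not the set of all agents. An interval of length $\tau$ far in the past has a $\delta$-edge between some $i\in S$ and some $j\notin S$. Then $(W\chi)_i\ge a_{ij}\chi_j>0$ on a subset of positive measure, a contradiction.
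\end{proof}

\begin{theorem}\label{consensus}
Suppose that all agents are controllable and of order at least three, and fix $\tau$ and $\delta$. For every sufficiently small $\varepsilon$, the gains above have the following properties for all topologies in $\mathcal A$.
\begin{enumerate}
\item[i)] Without external input, all outputs $y_i(t)$ converge to a common limit. This limit is a nonzero linear function of the initial state and does not depend on the topology.
\item[ii)] Network (\ref{net}) is uniformly controllable from every single leader, with $T$ and $g$ independent of the topology.
\end{enumerate}
\end{theorem}

\begin{proof}
i) We use the form (\ref{adj2}) with $y=\omega$. The kernel $K_i(t)=\varphi_i(t)+(1-e_i)\varepsilon_ie^{-\varepsilon_it}$ is positive on $(0,\infty)$ and has integral $1$. The free response of agent $i$ is $O(e^{-\varepsilon_it})$, so for some $C$ depending on the initial state,
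\[
|y_i(t)|\le\int_0^tK_i(t-s)\|y(s)\|_\infty\,ds+C\int_t^\infty K_i.
\]
Evaluating this where $\|y\|_\infty$ is largest on a finite interval gives $\|y\|_\infty\le C$. So the state is bounded.

The quantity $Q=\sum_i\nu_i/\varepsilon_i+\sum_kz_k/k$ is conserved, since $\dot Q=\sum_i(f_i-\omega_i)=0$. For each real $M$, the point $z_k=c_kM/k$, $\nu_i=(1-e_i)M$ is an equilibrium with all outputs equal to $M$. At this point $Q=MQ_0$, where $Q_0=\sum_i\int_0^\infty tK_i(t)\,dt>0$.

Let $M=\limsup_{t\to\infty}\max_iy_i(t)$. Suitable shifts of the solution converge to a bounded solution on $\mathbb R$ with all $y_j\le M$ and some $y_i(0)=M$. Lemma \ref{maximum} applies to $\chi_j=M-y_j$ with $\eta_j=0$. It shows that the limiting solution is at the above equilibrium on a half-line. Hence $M=Q/Q_0$. The same argument for $-y$ gives $y_i(t)\to Q/Q_0$ for every $i$.

\smallskip
ii) Suppose that the claim fails along a sequence $\varepsilon\to0$, always for the same leader $r$. Take $Z$ and $\sigma$ from Lemma \ref{hidden}, and let a bar denote multiplication by $e^{\sigma t}$. Then $\|\bar Z(t)\|\le1=\|\bar Z(0)\|$ and
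\begin{equation}\label{slow}
\dot{\bar\nu}_j=(\sigma-\varepsilon_j)\bar\nu_j+(1-e_j)\varepsilon_j\bar f_j.
\end{equation}
We may assume that $\sigma$ converges and that each ratio $|\sigma|/\varepsilon_j$ converges in $[0,\infty]$. As $\bar\nu_j$ is bounded on $\mathbb R$, (\ref{slow}) leads to three kinds of agents.
\begin{enumerate}
\item[A)] If $|\sigma|/\varepsilon_j\to\infty$, then $\sup|\bar\nu_j|\le\varepsilon_j\sup|\bar f_j|/|\sigma-\varepsilon_j|\to0$.
\item[B)] If $|\sigma|/\varepsilon_j\to0$, then
\[
\bar\nu_j(t)=(1-e_j)\varepsilon_j\int_0^\infty e^{-(\varepsilon_j-\sigma)s}\bar f_j(t-s)\,ds.
\]
\item[C)] At most one agent $v$ has a finite positive limit. It satisfies $|\dot{\bar\nu}_v|=O(\varepsilon_v)$. Replacing $Z$ by $-Z$ if necessary, we assume $\bar\nu_v(0)\ge0$.
\end{enumerate}

If $\lim\sigma\ne0$, then every agent is of kind A. The limit of $z$ is a nonzero solution of (\ref{adj}) with $\omega_r\equiv0$, for a topology in $\mathcal A$. This contradicts Theorem \ref{main} for the orders $m_i-1\ge2$. Hence $\sigma\to0$.

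Put $R=\varepsilon^{1-2v}$ if $v$ exists, and $R=\varepsilon^{-1-2n}$ otherwise. Then $R\to\infty$, $\varepsilon_jR\to\infty$ for agents of kind B, and $\varepsilon_vR\to0$ if $v$ exists. Define
\[
P_\varepsilon=\sup_{j,t}\big(-\bar\omega_j(t)e^{-|t|/R}\big)\ge0.
\]
If $P_\varepsilon\to0$, let $t^*=0$ and $M_\varepsilon=P_\varepsilon$. Otherwise, pass to a subsequence on which $P_\varepsilon$ is bounded away from zero. Let the supremum be attained at $(i,t^*)$, with $i$ the same along the subsequence, and put $M_\varepsilon=-\bar\omega_i(t^*)\ge P_\varepsilon$. In both cases $|t^*|=O(R)$, we may assume $M_\varepsilon\to M$, and
\begin{equation}\label{lower}
\bar\omega_j(t)\ge-M_\varepsilon e^{|t-t^*|/R}\qquad\text{for all }j\text{ and }t.
\end{equation}
The same lower bound holds for $\bar f_j$, since the rows of $W$ are nonnegative and sum to $1$. For an agent of kind B it gives
\[
\bar\nu_j(t^*)\ge-(1-e_j)M_\varepsilon\frac{\varepsilon_j}{\varepsilon_j-\sigma-1/R}=-(1-e_j)M+o(1).
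\]
For kinds A and C we have $\bar\nu_j(t^*)\ge-o(1)$.

Now shift $t^*$ to $0$ and take the limit of $\bar Z$. It is bounded, its components $\nu_j\ge-(1-e_j)M$ are constant, and
\[
z_k(t)=c_k\int_{-\infty}^te^{-k(t-s)}(W\omega)_{\iota(k)}(s)\,ds,\qquad\omega_r\equiv0.
\]
By (\ref{lower}), $\chi_j=M+\omega_j$ is nonnegative. It satisfies the equation of Lemma \ref{maximum} with $K_j=\varphi_j$ and $\eta_j=\nu_j+(1-e_j)M\ge0$. It also has a zero: $\chi_r=0$ in the first case, and $\chi_i(0)=0$ in the second.

Thus all $\eta_j$ vanish and $\chi=0$ on a half-line. In particular $M=\chi_r=0$, so we are in the first case and $t^*=0$. It follows that $\nu=0$ and that $z=0$ on a half-line. Since $z$ then solves (\ref{adj}), it vanishes identically. This contradicts $\|\bar Z(0)\|=1$.
\end{proof}

\section{Examples}

\begin{example}
For double integrators $\ddot q_i=u_i$, take $I_i=\{2i-1,2i\}$. The gains (\ref{gains}) give
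\[
u_i=-(4i-1)\dot q_i-\Big(2i(2i-1)-\frac1{20}\Big)q_i+\frac1{20}\sum_ja_{ij}(t)(q_j-q_i)+u_{oi}.
\]
This law involves neither the graph nor the number of agents. Under it, one leader controls all positions and velocities on any admissible, uniformly leader-follower connected topology. This includes stars and complete graphs with arbitrary admissible weights, and topologies that are disconnected at every instant.
\end{example}

\begin{example}
The last example of \cite{Zhao} has agents of orders $1,2,3$, and its gains give $g_1=1/s$, $g_2=2/s^2$ and $g_3=3/s^3$. Keep these gains, make agent $2$ the leader, and use the undirected path with $a_{12}=1/2$ and $a_{23}=1/24$. Both followers then have the eigenvalue $-1/2$ and are driven by the same scalar $y_2$, so the network is uncontrollable.

With $I_2=\{1,2\}$, $I_3=\{3,4,5\}$ and $I_1=\{6\}$, agents $1,2,3$ in (\ref{modal}) instead have the transfer functions
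\[
\frac1{20(s+6)},\qquad\frac1{20(s+1)(s+2)},\qquad\frac{3s+13}{40(s+3)(s+4)(s+5)}.
\]
By Corollary \ref{fixed}, every fixed, admissible, leader-follower connected topology is now controllable.
\end{example}

\begin{example}
Controllability of every frozen network does not imply controllability of the time-varying one. Let two first-order followers be joined to a leader, agent $3$, with weights $a_1(t)$ and $a_2(t)$. Under (\ref{gains}), their states obey
\[
\dot x_i=\lambda_ix_i+a_iy_3,\qquad\lambda_i=-k_i+(1-a_i)c_{k_i}.
\]
For $t\ge0$, let the weights solve $\dot a_i=\lambda_ia_i$ with $a_i(0)=1/2$. They remain positive, so every frozen network is controllable. However, $x_1/a_1-x_2/a_2$ is constant for every input. The weights stay above $\delta<1/2$ at least until the time $\ln(1/(2\delta))/(N+1)$, and they may be held constant from then on. Hence the horizon in (\ref{bound}) must in general grow at least logarithmically in $1/\delta$.
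\end{example}

\section{Conclusions}

For single-input linear agents and nonnegative weights with a known in-degree bound, topology-independent gains exist exactly when all agents are controllable and at most two are of first order. With the explicit gains given here, leader-follower connectivity decides controllability for fixed topologies, and its uniform version decides uniform controllability for time-varying ones. For controllable agents of order at least three and undirected topologies with known connectivity constants, consensus can be retained as well.

The lower bound on the Gramian in (\ref{bound}) is very small and is not claimed to be sharp, and Theorem \ref{consensus} gives no explicit constants. The least control energy achievable with topology-independent gains remains open, as does the second-order case of Theorem \ref{consensus}.

\begin{thebibliography}{99}

\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

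\bibitem{Tanner} H. G. Tanner, On the controllability of nearest neighbor interconnections, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{Ji} Z. Ji, Z. Wang, H. Lin and Z. Wang, Interconnection topologies for multi-agent coordination under leader-follower framework, \emph{Automatica} 45, 2009.

\bibitem{Zhao} B. Zhao, M. Z. Q. Chen, Y. Guan and L. Wang, Controllability of heterogeneous multi-agent networks, arXiv:1708.02998, 2017.

\bibitem{Cowan} N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg and C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, \emph{PLoS ONE} 7, 2012.

\bibitem{Zhang} Y. Zhang, Y. Xia and D.-H. Zhai, Structural controllability of networked relative coupling systems, arXiv:1911.06450, 2019.

\bibitem{Jaming} P. Jaming and A. Mayeli, Dynamical phase retrieval for Schr\"odinger evolution on finite graphs, arXiv:2607.26705, 2026.

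\bibitem{Mayeda} H. Mayeda and T. Yamada, Strong structural controllability, \emph{SIAM J. Control Optim.} 17, 1979.

\bibitem{Monshizadeh} N. Monshizadeh, S. Zhang and M. K. Camlibel, Zero forcing sets and controllability of dynamical systems defined on graphs, \emph{IEEE Trans. Automat. Control} 59, 2014.

\bibitem{Yazicioglu} Y. Yaz{\i}c{\i}o\u{g}lu, M. Shabbir, W. Abbas and X. Koutsoukos, Strong structural controllability of diffusively coupled networks: comparison of bounds based on distances and zero forcing, arXiv:2008.07495, 2020.

\bibitem{Mousavi} S. S. Mousavi, M. Haeri and M. Mesbahi, Strong structural controllability of signed networks, arXiv:1908.05732, 2019.

\bibitem{Jia} J. Jia, B. M. Shali, H. J. van Waarde, M. K. Camlibel and H. L. Trentelman, Scalable controllability analysis of structured networks, arXiv:2012.09087, 2020.

\bibitem{Reissig} G. Reissig, C. Hartung and F. Svaricek, Strong structural controllability and observability of linear time-varying systems, \emph{IEEE Trans. Automat. Control} 59, 2014.

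\bibitem{Liu} X. Liu, H. Lin and B. M. Chen, Graph-theoretic characterizations of structural controllability for multi-agent system with switching topology, arXiv:1203.5583, 2012.

\bibitem{Anderson} B. D. O. Anderson, G. Shi and J. Trumpf, Convergence and state reconstruction of time-varying multi-agent systems from complete observability theory, \emph{IEEE Trans. Automat. Control} 62, 2017.

\bibitem{Coppel} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem{Davison} E. J. Davison and E. G. Kunze, Some sufficient conditions for the global and local controllability of nonlinear time-varying systems, \emph{SIAM J. Control} 8, 1970.

\bibitem{Sacker} R. J. Sacker and G. R. Sell, A spectral theory for linear differential systems, \emph{J. Differential Equations} 27, 1978.

\end{thebibliography}

\end{document}
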